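# Nearly Tight Bounds for Forward Algorithms with Subadditive Costs of Non-zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy methods for sparse optimization never discard a selected coordinate. We study what this restriction costs when non-zero patterns are priced by a known monotone subadditive function. The objective on $\mathbb R^d$ is smooth and strongly convex with condition number $\kappa$, and a given target value is attained by some $k^*$-sparse vector of cost $c^*$.

For every fixed $\kappa>1$, we prove that the optimal worst-case expected cost of reaching the target without discarding is $\min\{\sqrt{k^*},d^{1/3}\}\,c^*$, up to logarithmic factors. For large $\kappa$ and sufficiently large $k^*$ and $d$, it is $\kappa\min\{\sqrt{k^*},(d/\kappa)^{1/3}\}\,c^*$, again up to logarithmic factors. In terms of the relative accuracy $\epsilon$ and the superadditivity ratio $\beta$, it is $\Theta(\kappa\min\{\log(1/\epsilon),1/\beta\})\,c^*$ for large $\kappa$, small $\epsilon$ and $\beta$, and unrestricted dimension. This last lower bound holds even for noiseless least squares.

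All bounds are information-theoretic. The lower bounds allow randomization and unlimited computation, and the upper bounds are not claimed to be efficient.

## 1 INTRODUCTION

Sakaue (2019) studied the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad l(x)\qquad\text{subject to}\quad G(\mathrm{supp}(x))\le c,$$

where $G$ is a monotone set function. Let $x^*$ be a solution of cost at most $c^*$ with at most $k^*$ non-zeros. The submodularity ratio of the problem is at least $1/\kappa$ (Elenberg et al., 2018). Sakaue's guarantee for the cost-benefit greedy (CBG) algorithm therefore gives relative accuracy $\epsilon$ with budget

$$c=\frac{\kappa\ln(1/\epsilon)}{\theta\beta_{k^*}}\,c^*+\rho .$$

Here $\theta$ is the restricted inverse curvature of $G$, $\beta_{k^*}$ is its superadditivity ratio, and $\rho\le c^*$ is its largest marginal cost. Subadditive costs, such as the number of overlapping groups needed to cover a support, have $\theta=1$. Their $1/\beta_{k^*}$ can be as large as $k^*$.

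CBG is a *forward algorithm*: its support only grows. This is the relevant class when the cost is spent on acquiring features and cannot be refunded. We ask how far the above budget can be reduced within this class.

### 1.1 Contributions

We call the ratio of the cost paid to $c^*$ the *overspending*. For monotone subadditive costs and a known target value, we obtain the following results.

- **Accuracy and superadditivity ratio.** For $\kappa\ge48$, $\epsilon\le1/9$ and $\beta\le1/2$, the worst-case overspending over costs with $\beta_{k^*}\ge\beta$, in unrestricted dimension, is $\Theta(\kappa\min\{\log(1/\epsilon),1/\beta\})$ (Theorem 1 and Proposition 1). Thus the product of these two factors in the CBG bound can be replaced by their minimum, and by nothing smaller.
- **A polynomial lower bound.** Reaching the target exactly can require overspending $\Omega_\kappa(\min\{\sqrt{k^*},d^{1/3}\})$ for every fixed $\kappa>1$. For $\kappa\ge68$ and sufficiently large $k^*$ and $d$, it can require $\Omega(\kappa\min\{\sqrt{k^*},(d/\kappa)^{1/3}\}/\sqrt{\log\kappa})$ (Theorem 2).
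- **A nearly matching upper bound.** For $\kappa\le d$, a randomized forward algorithm with unlimited computation reaches the target with expected overspending $O(\kappa\min\{\sqrt{k^*},(d/\kappa)^{1/3}\}\log^2d)$ (Theorem 3).

The hard costs are fractionally subadditive. The loss in $d$ disappears if the cost is submodular (Proposition 1). It also disappears if $\kappa=1$, since $l(0)$ and $\nabla l(0)$ then determine $l$. Finally, it disappears if discarded coordinates are refunded, since feasible supports can then be tried one after another.

### 1.2 Related Work

For the cardinality cost, Shalev-Shwartz et al. (2010) bounded the overspending of greedy selection by $O(\kappa\log(1/\epsilon))$. Zhang (2011) showed that $O(\kappa\log(2\kappa))$ suffices for exact recovery of a sparse global minimizer. For structured costs, a factor $\log(1/\epsilon)$ appears in the greedy analysis of Huang et al. (2011), who suggest backward steps to remove it. It also appears in the thresholding analysis of Jain et al. (2016). Theorem 1 shows that forward steps alone cannot remove it.

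Liu and Barber (2020) and Axiotis and Sviridenko (2021, 2022) obtained overspending $O(\kappa)$ for the cardinality cost with methods that discard coordinates. They also gave lower bounds for particular methods. Lin et al. (2026) excluded overspending $O(\kappa^{1-\gamma})$ in polynomial time, for any fixed $\gamma>0$, under a small-set expansion hypothesis. Iyer and Bilmes (2013) proved polynomial lower bounds for submodular costs accessed through polynomially many queries. These general lower bounds rely on limited computation or limited access to $G$, whereas ours assume neither. We are not aware of earlier lower bounds for all forward algorithms that grow with $d$ or $1/\epsilon$ at a fixed condition number.

Several of our tools have precedents.

- Chained and nested hard objectives go back to Nemirovski and Yudin (1983).
- Lemma 3 is a variant of the tree codes of Schulman (1996).
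- Combining the minimax theorem with posterior sampling (Thompson, 1933) follows Bubeck et al. (2015).
- Lemma 7 is a decoupling inequality for tangent sequences (see de la Peña and Giné, 1999). Its closest relative is the polylogarithmic adaptivity gap for subadditive stochastic probing of Li et al. (2025), and our backward selection is similar in spirit to their leaf-to-root labeling.

## 2 BACKGROUND

**Costs.** Every $G:2^{[d]}\to\mathbb R$ is monotone with $G(\emptyset)=0$. We write $G(j\mid S)=G(S\cup\{j\})-G(S)$ and $\rho=\max_{j,S}G(j\mid S)$.

The ratio $\beta_k$ is the largest $\beta$ such that $G(S)\ge\beta\sum_{j\in S}G(j)$ whenever $|S|\le k$. The curvature $\theta$ is the largest number such that $\theta G(j\mid S)\le G(j)$ always holds.

We call $G$ *subadditive* if $G(A\cup B)\le G(A)+G(B)$. It is *fractionally subadditive* (XOS) if it is a maximum of non-negative modular functions. Submodular costs are XOS, and XOS costs are subadditive.

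**Objectives.** We write $\|\cdot\|$ for the Euclidean norm, and $x_A$ for $x$ with the entries outside $A$ set to zero. A differentiable function $l$ is *$(\mu,\nu)$-regular* if

$$\tfrac\mu2\|y-x\|^2\le l(y)-l(x)-\langle\nabla l(x),y-x\rangle\le\tfrac\nu2\|y-x\|^2\qquad\text{for all }x,y .$$

We set $\kappa=\nu/\mu$.

An algorithm receives $G,c^*,k^*,\mu,\nu$ and a target $v<l(0)$. It is promised that $l$ is $(\mu,\nu)$-regular and that $l(x^*)\le v$ for some $x^*$ whose support $S^*$ satisfies $G(S^*)\le c^*$ and $|S^*|\le k^*$.

Let $x^S$ minimize $l$ among vectors supported in $S$, and let $\Delta(S)=l(x^S)-v$. A set $S$ is *$\epsilon$-accurate* if $\Delta(S)\le\epsilon\Delta(\emptyset)$, and *exact* if $\Delta(S)\le0$.

**Forward algorithms.** The *view* at $S$ consists of the following data, for all $x$ supported in $S$:

- the value $l(x)$ and the full gradient $\nabla l(x)$;
- the values $l(x+se_j)$ for all $s\in\mathbb R$ and $j\in[d]$.

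A forward algorithm builds an increasing chain of sets, starting from $\emptyset$. Each decision is an arbitrary function of the input, the views so far, and a random seed. It outputs its last set $S$ and pays $G(S)$.

The view determines all marginal gains, so CBG is a forward algorithm. So are orthogonal matching pursuit and its gradient-based group versions. Every first-order method, including iterative hard thresholding, becomes a forward algorithm when it is charged for the union of the supports that it queries.

A finite family of objectives with a common input *forces overspending $C$ at accuracy $\epsilon$* if the following holds. For every forward algorithm there is a member on which, with probability at least $1/2$, the output either is not $\epsilon$-accurate or costs at least $Cc^*$. An algorithm that is always accurate then pays at least $Cc^*/2$ in expectation. By averaging, it suffices to verify this for deterministic algorithms and a uniformly random member.

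## 3 LOWER BOUND FOR LEAST SQUARES

All our families are indexed by the root-to-leaf paths $h=(h_0,\dots,h_T)$ of the complete $N$-ary tree of depth $T$, where $N\ge2$ and $h_0$ is the root. A *sibling of $h$* is a child of some $h_{t-1}$ other than $h_t$. In each family, $x^*$ is the global minimizer and $v=l(x^*)=0$.

We begin with a lemma that counts wasted purchases. Suppose that each non-root node $u$ has a property "$S$ opens $u$". The property is preserved under enlarging $S$, is false for $\emptyset$, and is true for $[d]$. Suppose also that adding one coordinate opens at most one new child of any node.

**Lemma 1.** *Assume that, for all $t$ and $S$, any two paths that share $h_{t-1}$, and whose depth-$t$ nodes are not opened by $S$, give the same view at $S$. Run a deterministic forward algorithm on a uniformly random path $h$. With probability at least $1/2$, its output either fails to open some $h_t$ or opens at least $T(N-1)/2$ siblings of $h$.*

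*Proof.* We may assume that the algorithm adds one coordinate at a time. For the analysis, we let it continue after producing its output until it reaches $[d]$.

Fix a node $u$ of depth $t-1$. We define a reference run. As long as some child of $u$ is unopened, supply the view common to all paths through unopened children of $u$. This run opens the children of $u$ in some order.

For any path $h$ through $u$, the true run agrees with the reference run up to and including the step that opens $h_t$. Let $X_t$ be the number of children preceding $h_t$ in the order. All of them are opened before $h_t$.

Given $h_{t-1}$, the variable $X_t$ is uniform on $\{0,\dots,N-1\}$. Hence $X_1,\dots,X_T$ are independent, and their sum is symmetric about $T(N-1)/2$. ∎

We now give each non-root node $u$ two coordinates $x_{u,+}$ and $x_{u,-}$, and put

$$y_u=\frac{x_{u,+}+x_{u,-}}{\sqrt2},\qquad w_u=\frac{x_{u,+}-x_{u,-}}{\sqrt2}.$$

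With the constant $y_{h_0}:=1$, define

$$q_h(y)=\frac12\sum_{u\notin h}y_u^2+\frac1{2N}\sum_{t=1}^T\Big(\sum_{u\text{ child of }h_{t-1}}y_u-\frac12y_{h_{t-1}}\Big)^2 .$$

Let $\alpha_h(u)=\partial^2q_h/\partial y_u^2$, which lies in $(0,3/2]$. The objective is

$$l_h(x)=q_h(y)+\frac12\sum_u(3-\alpha_h(u))\,w_u^2 .$$

This is a sum of squares of affine functions. It vanishes at the point $x^*$ that has $y_{h_t}=2^{-t}$ and all other $y_u$ and $w_u$ equal to zero. The $w$-terms make every diagonal entry of the Hessian in $x$ equal to $3/2$.

**Lemma 2.** *Each $l_h$ is $(1/(8N),3)$-regular.*

*Proof.* The coefficients $3-\alpha_h(u)$ lie in $[3/2,3]$, so it suffices to treat $q_h$. Split a direction into its off-path part $b$ and its on-path part $p=(p_1,\dots,p_T)$, and set $p_0=0$.

Let $s_t$ be the sum of $b$ over the siblings at depth $t$, and let $\tilde p_t=p_t-p_{t-1}/2$. The Hessian form is
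$$Q=\|b\|^2+\|s+\tilde p\|^2/N.$$
We have $\|s\|^2\le(N-1)\|b\|^2$ and $\frac12\|p\|\le\|\tilde p\|\le\frac32\|p\|$. The Cauchy–Schwarz inequality gives

$$Q\le\|b\|^2+\frac{N+5/4}{N}\big(\|b\|^2+\|p\|^2\big)\le3\big(\|b\|^2+\|p\|^2\big).$$

Conversely, $\|p\|^2\le4\|\tilde p\|^2\le8\|s+\tilde p\|^2+8(N-1)\|b\|^2$. Hence $\|b\|^2+\|p\|^2\le8NQ$. ∎

**Theorem 1.** *Let $\kappa\ge48$ and let $T\ge1$ be an integer. In some dimension $d\le4(\kappa/24)^T$, there are*

- *an XOS cost with $c^*=\rho=\theta=1$, $k^*=2T$ and $\beta_{k^*}=1/(2T)$, and*
- *a family of noiseless least-squares objectives with condition number at most $\kappa$,*

*that force overspending $\kappa T/144$ at every accuracy $\epsilon<4^{-T}/2$.*

*Proof.* Take $N=\lfloor\kappa/24\rfloor$, so that $N-1\ge\kappa/72$. Let $G(S)$ be the largest number of nodes that have a coordinate in $S$ and of which none is an ancestor of another. This is a maximum of functions $|S\cap A|$, so it is XOS. Singletons and $S^*$ have cost $1$, which gives the stated parameters.

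Say that $S$ opens $u$ if it contains a coordinate of $u$ or of a descendant of $u$. We check the assumption of Lemma 1. Suppose that $S$ does not open $h_t$, and let $x$ be supported in $S$.

- The squares in $q_h$ with index greater than $t$ vanish at $x$, together with their gradients. The remaining squares depend only on $h_{t-1}$.
- The first sum has the same value and gradient as $\frac12\sum_{u\notin\{h_0,\dots,h_{t-1}\}}y_u^2$.
- If $w_u\ne0$, then $u$ is outside the subtree of $h_t$. For such $u$, the value $\alpha_h(u)$ is determined by $u$ and $h_{t-1}$.
- We have $l_h(x+se_j)=l_h(x)+s\nabla l_h(x)_j+\frac34s^2$.

Thus the view is determined by $h_{t-1}$, as required.

For the same $x$ we have $\|x-x^*\|\ge2^{-T}$. Since $l_h(0)=1/(8N)$, Lemma 2 gives $l_h(x)\ge\frac124^{-T}l_h(0)$. Hence an $\epsilon$-accurate set opens every $h_t$.

Finally, the siblings of $h$ have disjoint subtrees, so $G(S)$ is at least the number of siblings that $S$ opens. Lemma 1 gives the bound $T(N-1)/2\ge\kappa T/144$. ∎

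## 4 POLYNOMIAL LOWER BOUND

The dimension in Theorem 1 is exponential in $T$. In this section we reduce it to order $T^3$ by representing nodes as overlapping blocks of coordinates. The objective must then conceal whether a block is correct until a constant fraction of it has been bought.

### 4.1 Packing and Nesting

Let $m=10T\lceil\log_2N\rceil$. We use the coordinates $[T]\times[m]\times[T]\times[N]$, and call the first component the *level*. Any further coordinates belong to no block.

Each internal node $u$ of depth $t-1$ receives a word $\omega(u)\in[T]^m$. Its $i$-th child $u'$ receives the block

$$H(u')=\{(t,a,\omega(u)_a,i):a\in[m]\}.$$

The children of a node have disjoint blocks of size $m$. Let $P_h=\bigcup_{t\ge1}H(h_t)$, and let $B_h$ be the union of the blocks of the siblings of $h$.

**Lemma 3.** *The words can be chosen so that $|P_h\cap B_{h'}|\le7m$ for all paths $h,h'$.*

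*Proof.* Choose the words independently and uniformly. Levels with $h_t=h'_t$ contribute nothing, and the first level where the paths differ contributes $m$.

Each later level contributes at most the number of positions where $\omega(h_{t-1})$ and $\omega(h'_{t-1})$ agree. The total number of these agreements is binomial with mean at most $m$. It reaches $6m$ with probability at most $(e/6)^{6m}<2^{-6m}$. A union bound over the $N^{2T}<2^{6m}$ pairs of paths completes the proof. ∎

The next lemma places each level inside a small neighborhood of the minimizer of the previous levels.

**Lemma 4.** *For each non-root node $u$, let $f_u$ be $(\mu,\nu)$-regular with minimum value $0$. Assume that its minimizer $z_u$ is supported in the level equal to the depth of $u$.*

*For any $\eta\in(0,\mu)$, there are $\delta_1,\dots,\delta_T>0$ and $(\mu-\eta,\nu+\eta)$-regular functions $l_h$ with the following properties, where $a_t=\sum_{i\le t}\delta_iz_{h_i}$.*

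1. *The minimizer of $l_h$ is $a_T$, and $l_h(a_T)=0$.*
2. *If $x$ vanishes at some coordinate of $\mathrm{supp}(z_{h_t})$, then $l_h(x)$ and $\nabla l_h(x)$ are determined by $x$, $h_{t-1}$, and the value and gradient of $f_{h_t}$ at $(x-a_{t-1})/\delta_t$.*

*Proof.* Set $\delta_1=1$ and $l^{(1)}=f_{h_1}$. Suppose that $l^{(t)}$ depends only on $h_t$, is $(\mu-t\eta/T,\nu+t\eta/T)$-regular, and has minimum value $0$ at $a_t$.

Choose $r_1>0$ smaller than the absolute value of every non-zero entry of $a_t$, for all paths. Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $M\ge1$, put

$$\chi(x)=\chi_0\Big(\frac1M\ln\frac{r_1}{\|x-a_t\|}\Big),\qquad\chi(a_t)=1,\qquad r_0=r_1e^{-M}.$$

Choose $\delta=\delta_{t+1}$ such that $\delta\|z_u\|<r_0$ for all $u$. Define

$$\tilde f(x)=\delta^2f_{h_{t+1}}\big((x-a_t)/\delta\big),\qquad l^{(t+1)}=(1-\chi)\,l^{(t)}+\chi\tilde f .$$

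Let $E=\tilde f-l^{(t)}$. The gradient of $l^{(t+1)}$ is locally Lipschitz, and almost everywhere

$$\nabla^2l^{(t+1)}=(1-\chi)\nabla^2l^{(t)}+\chi\nabla^2\tilde f+\nabla\chi\nabla E^\top+\nabla E\nabla\chi^\top+E\,\nabla^2\chi .$$

The last three terms vanish unless $s=\|x-a_t\|$ lies in $[r_0,r_1]$. In that range, both $l^{(t)}$ and $\tilde f$ attain their minimum value $0$ within distance $2s$ of $x$. Therefore $|E|=O(\nu s^2)$ and $\|\nabla E\|=O(\nu s)$.

We also have $\|\nabla\chi\|=O(1/(Ms))$ and $\|\nabla^2\chi\|=O(1/(Ms^2))$ in operator norm. The three terms thus have total norm $O(\nu/M)$, which is at most $\eta/T$ for large $M$. By mollification, these almost-everywhere bounds give the regularity required of $l^{(t+1)}$.

Near $a_{t+1}$ we have $l^{(t+1)}=\tilde f$. So $a_{t+1}$ is stationary with value $0$, and the induction continues. We set $l_h=l^{(T)}$.

If $x$ is as in property 2, then for every $t'\ge t$ it lies outside the closed ball around $a_{t'}$ in which $l^{(t')}$ is modified. Hence $l_h=l^{(t)}$ near $x$. In the formula for $l^{(t)}$, everything except $f_{h_t}$ depends only on $h_{t-1}$. ∎

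### 4.2 Concealing One Block

Let $H_1,\dots,H_N$ be the blocks of the children of a node. Put $\xi_i=\mathbf 1_{H_i}/\sqrt m$ and $U=\sum_i\xi_i$.

**Lemma 5.** *There are $(\frac1{8N},2+\frac1{8N})$-regular functions $f_0,f_1,\dots,f_N$ such that the following hold for each $i\in[N]$.*

1. *The minimizer of $f_i$ is $4N\xi_i$, and its minimum value is $0$.*
2. *The functions $f_i$ and $f_0$ have the same value and gradient at every $z$ with at most $m/5$ non-zeros in $H_i$.*

*Proof.* We construct the convex conjugates. Define the seminorms
$$n_i(g)=|\langle\xi_i,g\rangle|+\|g_{H_i}-\langle\xi_i,g\rangle\xi_i\|$$
and the functions

$$\Phi_0(g)=\tfrac12\|g+U\|^2+\tfrac12\sum_{i}n_i(g+U)^2,\qquad Q_i(g)=4N\langle\xi_i,g\rangle+\tfrac14\big\|g+\tfrac12\xi_i\big\|^2+\tfrac72N .$$

Let $\Phi_i=\max\{\Phi_0,Q_i\}$ for $i\in[N]$. For $i=0,\dots,N$, set

$$f_i(z)=\frac{\|z\|^2}{16N}+\max_g\{\langle g,z\rangle-\Phi_i(g)\}+\tfrac52N .$$

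Each $\Phi_i$ is $\frac12$-strongly convex. So the maximum is a convex $2$-smooth function of $z$, and its gradient is the unique maximizer $g$. This proves regularity.

At $g^\circ=-\xi_i/2$ we have
$$Q_i(g^\circ)=\tfrac32N>N-\tfrac34=\Phi_0(g^\circ),\qquad\nabla Q_i(g^\circ)=4N\xi_i.$$
Thus $g^\circ$ is the maximizer for $z=4N\xi_i$. It follows that $\nabla f_i(z)=\xi_i/2+g^\circ=0$ and $f_i(z)=N-2N-\frac32N+\frac52N=0$. This proves property 1.

For property 2, let $g$ maximize $\langle g,z\rangle-\Phi_0(g)$, so that $z\in\partial\Phi_0(g)$. Write $(g+U)_{H_i}=a\xi_i+p$ with $p\perp\xi_i$, and let $n=|a|+\|p\|$. We claim that $a=0$. Otherwise,

$$z_{H_i}=a\xi_i+p+n\big(\mathrm{sign}(a)\,\xi_i+\zeta\big)\qquad\text{for some }\zeta\perp\xi_i\text{ with }\|\zeta\|\le1 .$$

The component of $z_{H_i}$ along $\xi_i$ then has norm greater than $n$, and the orthogonal component has norm at most $2n$. Hence $\|z_{H_i}\|^2<5\langle\xi_i,z\rangle^2$. But $z$ has at most $m/5$ non-zeros in $H_i$, so the Cauchy–Schwarz inequality gives $\langle\xi_i,z\rangle^2\le\|z_{H_i}\|^2/5$. This contradiction proves the claim.

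We therefore have $\langle\xi_i,g\rangle=-1$, and

$$\begin{aligned}Q_i(g)&=-\tfrac N2+\tfrac14\big\|g+\tfrac12\xi_i\big\|^2\\&\le-\tfrac N2+\tfrac12\|g+U\|^2+\tfrac12\big\|U-\tfrac12\xi_i\big\|^2&&\because\ \|x-y\|^2\le2\|x\|^2+2\|y\|^2\\&\le\Phi_0(g).&&\because\ \big\|U-\tfrac12\xi_i\big\|^2\le N\end{aligned}$$

So $\Phi_i(g)=\Phi_0(g)$. Since $\Phi_i\ge\Phi_0$ everywhere, $g$ is also the maximizer in the definition of $f_i(z)$, with the same value. ∎

These lemmas combine to give our main lower bound.

**Theorem 2.** *In each of the following cases, there are an XOS cost with $c^*=\rho=\theta=1$ and a family of objectives on $\mathbb R^d$, with condition number at most $\kappa$ and $k^*$-sparse minimizers, that force the stated overspending at accuracy $0$.*

*(i) If $\kappa\ge68$, $k^*\ge C\log\kappa$ and $d\ge C\kappa\log\kappa$, where $C$ is an absolute constant, the overspending is*

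$$\Omega\bigg(\kappa\,\min\bigg\{\sqrt{\frac{k^*}{\log\kappa}},\ \Big(\frac d{\kappa\log\kappa}\Big)^{1/3}\bigg\}\bigg).$$

*(ii) If $\kappa>1$ is fixed and $k^*,d$ are sufficiently large, the overspending is $\Omega_\kappa(\min\{\sqrt{k^*},d^{1/3}\})$.*

*Proof.* (i) Let $N=\lfloor\kappa/34\rfloor$. Assign the functions $f_1,\dots,f_N$ of Lemma 5 to the children of each internal node, and apply Lemma 4 with $\eta=1/(16N)$. The condition number is at most $32N+3\le\kappa$, and $S^*=P_h$. Define the XOS cost

$$G(S)=\max\Big\{\mathbf 1[S\ne\emptyset],\ \max_{h'}\frac{|S\cap B_{h'}|}{7m}\Big\}.$$

Lemma 3 gives $G(P_h)=1$.

Say that $S$ opens $u$ if $|S\cap H(u)|>m/10$. If $S$ does not open $h_t$, every point in the view has at most $m/10+1\le m/5$ non-zeros in $H(h_t)$. Since $a_{t-1}$ vanishes on level $t$, Lemmas 4 and 5 show that the view is determined by $h_{t-1}$. Thus Lemma 1 applies.

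An exact output contains $P_h$, so it opens every $h_t$. The blocks of the siblings of $h$ are disjoint. With probability at least $1/2$, the output therefore either is not exact or satisfies

$$G(S)\ge\frac1{7m}\cdot\frac m{10}\cdot\frac{T(N-1)}2=\frac{T(N-1)}{140}.$$

The construction needs $k^*\ge10T^2\lceil\log_2N\rceil$ and $d\ge10NT^3\lceil\log_2N\rceil$. Taking the largest admissible $T$ proves (i).

(ii) We exchange the roles of $P_h$ and $B_h$. Fix a smooth radial function $\psi$ that equals $1$ on the ball of radius $1/4$ and $0$ outside the open ball of radius $1/2$. Let $N>16$ be a multiple of $4$, and assign to the $i$-th child of a node the function

$$f_i(z)=\tfrac12\|z-U\|^2+\psi\Big(\frac{z-U}{\sqrt N}\Big)\langle\xi_i,z-U\rangle+\tfrac12 .$$

Its Hessian differs from the identity by $O(N^{-1/2})$ in operator norm, uniformly in the dimension. For large $N$ it is strongly convex, with minimizer $U-\xi_i$ and minimum value $0$.

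Choose $N$ large and $\eta$ small, depending only on $\kappa$. Lemma 4 then gives objectives with condition number at most $\kappa$ and $S^*=B_h$. Define $G$ as in (i), with $P_{h'}$ in place of $B_{h'}$. Lemma 3 gives $G(B_h)=1$.

Let $D_t$ be the union of the blocks of the children of $h_{t-1}$. If $|S\cap D_t|<\frac34Nm$, every point $x$ in the view vanishes on at least $Nm/4>m$ coordinates of $D_t$. Hence property 2 of Lemma 4 applies. Moreover, $z=(x-a_{t-1})/\delta_t$ satisfies $\|z-U\|\ge\sqrt N/2$, where the $\psi$-term and its gradient vanish. The view is thus determined by $h_{t-1}$.

Refine and extend a deterministic algorithm as in Lemma 1. Let $S^{(t)}$ be its first set that contains three quarters of $D_t$. This set is determined by $h_{t-1}$, so $\mathbb E|H(h_t)\setminus S^{(t)}|\le m/4$. By Markov's inequality, with probability at least $1/2$,

$$\sum_t|H(h_t)\setminus S^{(t)}|\le Tm/2 .$$

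An exact output contains $B_h$, and hence at least three quarters of every $D_t$. It therefore contains every $S^{(t)}$. On the above event its cost is at least $(Tm/2)/(7m)=T/14$. Since $|B_h|=O_\kappa(T^2)$ and only $O_\kappa(T^3)$ coordinates are needed, (ii) follows. ∎

The families are finite, so Theorem 2 also holds for all sufficiently small $\epsilon>0$.

Theorems 1 and 2 also apply to overlapping group sparsity. Take as groups the singletons and the optimal supports of the family. Each group has $G$-cost $1$, so the number of groups needed to cover $S$ is at least $G(S)$.

## 5 UPPER BOUNDS VIA POSTERIOR SAMPLING

We now show that the exponents $1/2$ and $1/3$ cannot be increased. Throughout this section $G$ is subadditive, $d\ge2$, and $\mathcal F=\{A:G(A)\le c^*\}$.

### 5.1 Reduction to a Finite Game

Let $g=\nabla l(x^S)$, which vanishes on $S$. Smoothness and strong convexity give

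$$\Delta(S\cup A)\le\Delta(S)-\frac{\|g_A\|^2}{2\nu},\tag{1}$$

$$\Delta(S)\le\langle g_{S^*},x^S-x^*\rangle-\frac\mu2\|x^S-x^*\|^2.\tag{2}$$

We start from a set $S_0$ for which $|S^*\setminus S_0|\le k$ is known, where $k\ge1$. Put

$$n=\lceil4\kappa\rceil,\qquad\Lambda=\lceil2\kappa\ln(256\kappa^2k)\rceil .$$

Call $S$ *terminal* if some $A$ with $G(A)\le nc^*$ satisfies $\|g_A\|^2\ge2\nu\Delta(S)$. By (1), adding this $A$ gives an exact set. For non-terminal $S\supseteq S_0$ we have $\Delta(S)>0$, and we define

$$\begin{aligned}\mathcal A(S)&=\{A\in\mathcal F:A\cap S=\emptyset,\ \|g_A\|^2\ge\mu\Delta(S)\},\\O(S)&=\{j:|x^S_j|\ge r(S)\},&r(S)&=\sqrt{8\nu\Delta(S)}/\mu,\\R(S)&=\{j\in S^*\setminus S:|x^*_j|\ge\sigma(S)\},&\sigma(S)&=\sqrt{\Delta(S)/(8\nu k)} .\end{aligned}$$

The algorithm can compute the useful purchases $\mathcal A(S)$ and the certified coordinates $O(S)$. The set $R(S)$ of large missing coordinates is hidden from it.

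**Lemma 6.** *Let $S\supseteq S_0$ be non-terminal.*

1. *We have $O(S)\subseteq S\cap S^*$ and $R(S)\in\mathcal A(S)$.*
2. *If a non-terminal $S'$ is reached from $S$ in $\Lambda$ steps, each adding a member of the current $\mathcal A(\cdot)$, then $R(S)\subseteq O(S')$.*
3. *Under any distribution on $\mathcal A(S)$, some coordinate is included with probability at least $1/n$.*

*Proof.* Write $\Delta=\Delta(S)$. Since $S$ is non-terminal, $\|g_{S^*}\|^2<2\nu\Delta$. Inequality (2) then gives

$$\|x^S-x^*\|<2\|g_{S^*}\|/\mu<r(S),\tag{3}$$

which implies $O(S)\subseteq S\cap S^*$. It also gives

$$\Delta\le\sum_{j\in S^*\setminus S}\Big(|g_j||x_j^*|-\frac\mu2|x_j^*|^2\Big)\le\frac{\|g_{R(S)}\|^2}{2\mu}+\|g_{S^*}\|\,\sigma(S)\sqrt k\le\frac{\|g_{R(S)}\|^2}{2\mu}+\frac\Delta2 .$$

Hence $R(S)\in\mathcal A(S)$.

For the second claim, (1) shows that each step multiplies $\Delta$ by at most $1-1/(2\kappa)$. Thus $\Delta(S')\le\Delta/(256\kappa^2k)$, which means $r(S')\le\sigma(S)/2$. By (3) at $S'$, every $j\in R(S)$ satisfies $|x_j^{S'}|>\sigma(S)-r(S')\ge r(S')$.

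For the third claim, suppose that all inclusion probabilities $p_j$ are below $1/n$. The union $A$ of $n$ independent samples contains $j$ with probability at least $np_j/2$. Hence $\mathbb E\|g_A\|^2\ge n\mu\Delta/2\ge2\nu\Delta$. Since $G(A)\le nc^*$, the set $S$ is terminal, a contradiction. ∎

The *report* at $S$ states whether $S$ is terminal and, if it is not, lists $\mathcal A(S)$ and $O(S)$. The *type* of an admissible pair $(l,x^*)$ consists of $S^*$, the reports at all $S\supseteq S_0$, and all the sets $R(S)$. A *policy* uses the reports so far to add a non-empty set of new coordinates. It stops at the first terminal set $S_\tau$, so $\tau\le d$.

There are finitely many types and finitely many deterministic policies, and a type and a policy together determine $G(S_\tau)$. Suppose that, for every prior distribution on types, some randomized policy has $\mathbb E\,G(S_\tau)\le B$. By von Neumann's minimax theorem, a single randomized policy achieves this bound for every type. Adding the final set $A$ gives an always exact forward algorithm with expected cost at most $B+nc^*$.

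We may therefore assume that the type is drawn from a known prior. This first yields the bounds that complement Theorem 1. Part (a) below is the standard greedy argument (cf. Huang et al., 2011).

**Proposition 1.** *(a) For $\epsilon\in(0,1)$, a deterministic forward algorithm is $\epsilon$-accurate with cost at most $\lceil\kappa\ln(1/\epsilon)\rceil c^*$.*

*(b) A randomized forward algorithm is always exact with expected cost at most $2\lceil4\kappa\rceil c^*/\beta_{k^*}$. If $G$ is submodular, expected cost $2\lceil4\kappa\rceil c^*$ suffices.*

*Proof.* Inequality (2) implies $\|g_{S^*}\|^2\ge2\mu\Delta(S)$. Adding the set $A\in\mathcal F$ that maximizes $\|g_A\|$ therefore multiplies a positive $\Delta$ by at most $1-1/\kappa$. This proves (a).

For (b), take $S_0=\emptyset$ and $k=k^*$. The posterior law of $R(S_t)$ is supported on the reported family $\mathcal A(S_t)$. By Lemma 6, some $j_t\notin S_t$ belongs to $S^*$ with posterior probability at least $1/n$. Adding such a coordinate at each step gives

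$$\mathbb E\,G(S_\tau)=\mathbb E\sum_{t<\tau}G(j_t\mid S_t)\le n\,\mathbb E\sum_{t<\tau:\ j_t\in S^*}G(j_t\mid S_t).$$

The last sum is at most $\sum_{j\in S^*}G(j)\le c^*/\beta_{k^*}$. If $G$ is submodular, its terms are at most $G(j_t\mid S_t\cap S^*)$, and these telescope to at most $c^*$. ∎

### 5.2 A Covering Lemma

The next lemma is the core of the upper bound. It concerns a sequence of coordinates sampled from the posterior, where the true counterpart of each sample is certified before the next sample is drawn. Even if most samples are wrong, they can be covered by few feasible sets.

**Lemma 7.** *On a finite probability space, let $\mathcal H_0\subseteq\dots\subseteq\mathcal H_d$ be a filtration. Let $S^*\in\mathcal F$ be random, and let $O_i\subseteq S^*$ be $\mathcal H_i$-measurable. For $0\le i<d$, let $b_i,b_i'\in[d]\cup\{\bot\}$ satisfy the following conditions.*

- *We have $b_i\in O_{i+1}\cup\{\bot\}$, and $b'_i$ is $\mathcal H_{i+1}$-measurable.*
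- *Given $\mathcal H_i$, the variable $b_i'$ has the same law as $b_i$ and is independent of $(S^*,b_i)$.*

*Then the expected number of members of $\mathcal F$ needed to cover $\{b'_0,\dots,b'_{d-1}\}\setminus\{\bot\}$ is $O(\log^2d)$.*

*Proof.* Put $q_i(Z)=\Pr(Z\subseteq S^*\mid\mathcal H_i)$ and $\pi_i(j)=\Pr(b_i=j\mid\mathcal H_i)$. We say that $Z$ *blocks* $j\in[d]$ at time $i$ if

$$q_i(Z\cup\{j\})<\tfrac14\pi_i(j)\,q_i(Z).$$

A *schedule* $\Gamma$ is a fixed set of pairs $(i,j)$ with distinct times $0\le i<d$ and $j\in[d]$. Let $Z_i$ be the set of coordinates scheduled at times $i$ or later.

The schedule is *realized* if, for every $(i,j)\in\Gamma$, we have $b_i'=j$ and $Z_{i+1}$ does not block $j$ at time $i$. Let $X_\Gamma$ count the unscheduled times $i$ at which $Z_{i+1}$ blocks $b'_i$. We first prove

$$\mathbb E\big[\mathbf 1[\Gamma\text{ is realized}]\,(9/8)^{X_\Gamma}\big]\le2^{|\Gamma|}\,\mathbb E\sqrt{q_0(Z_0)}.\tag{4}$$

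Define $\mathcal H_{i+1}$-measurable factors $W_i$ as follows.

- At a scheduled time, $W_i=1/2$ if the realization condition at that time holds, and $W_i=0$ otherwise.
- At an unscheduled time, $W_i=9/8$ if $Z_{i+1}$ blocks $b_i'$, and $W_i=1$ otherwise.

Since $q_d(Z_d)=q_d(\emptyset)=1$, inequality (4) follows by iterating

$$\mathbb E\big[W_i\sqrt{q_{i+1}(Z_{i+1})}\,\big|\,\mathcal H_i\big]\le\sqrt{q_i(Z_i)}.\tag{5}$$

To prove (5), note that independence gives $\mathbb E[q_{i+1}(Z)\mid\mathcal H_i,b_i']=q_i(Z)$ for every $Z$.

*Scheduled times.* Let $(i,j)\in\Gamma$. If $j$ is blocked, the left-hand side of (5) is zero. Otherwise, Jensen's inequality bounds it by

$$\tfrac12\pi_i(j)\sqrt{q_i(Z_{i+1})}\le\sqrt{\tfrac14\pi_i(j)\,q_i(Z_{i+1})}\le\sqrt{q_i(Z_i)} .$$

*Unscheduled times.* Here $Z_i=Z_{i+1}=:Z$. We may assume $q_i(Z)>0$, since otherwise $q_{i+1}(Z)=0$ almost surely. Let $J$ be the set of coordinates that $Z$ blocks at time $i$, and put

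$$\varphi=\sum_{j\in J}\pi_i(j),\qquad L=\frac{q_{i+1}(Z)}{q_i(Z)},\qquad\mathcal E=\{O_{i+1}\cap J\ne\emptyset\}\in\mathcal H_{i+1}.$$

Condition on $\mathcal H_i$ and $b_i'$. Then $\mathbb EL=1$, and

$$\begin{aligned}a&:=\Pr(\mathcal E)\ge\varphi,&&\because\ b_i\in J\text{ implies }\mathcal E\\a'&:=\mathbb E[L\mathbf 1_{\mathcal E}]=\frac{\Pr(Z\subseteq S^*,\ \mathcal E)}{q_i(Z)}\le\sum_{j\in J}\frac{q_i(Z\cup\{j\})}{q_i(Z)}\le\frac\varphi4.&&\because\ O_{i+1}\subseteq S^*\end{aligned}$$

Applying the Cauchy–Schwarz inequality on $\mathcal E$ and on its complement gives

$$\mathbb E\sqrt L\le\sqrt{aa'}+\sqrt{(1-a)(1-a')}\le1-\tfrac12\big(\sqrt a-\sqrt{a'}\big)^2\le1-\frac\varphi8 .$$

This holds for every value of $b_i'$, and $\mathbb E[W_i\mid\mathcal H_i]=1+\varphi/8$. Since $(1+\varphi/8)(1-\varphi/8)\le1$, we obtain (5), and hence (4).

*Constructing the cover.* By (4), a schedule that is realized with positive probability has $\Pr(Z_0\subseteq S^*)>0$. Its set of coordinates $Z_0$ therefore belongs to $\mathcal F$. Define

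$$Y=\sum_\Gamma(4d^2)^{-|\Gamma|}\,\mathbf 1[\Gamma\text{ is realized}]\,(9/8)^{X_\Gamma}.$$

There are at most $d^{2s}$ schedules of size $s$, so (4) gives $\mathbb EY\le2$. The empty schedule gives $Y\ge1$. Consequently, every non-empty realized schedule satisfies

$$|\Gamma|+X_\Gamma\le K|\Gamma|,\qquad K:=1+9\ln(4d^2Y).$$

Fix an outcome of positive probability and any non-empty set $I$ of times with $b'_i\ne\bot$. Scan $I$ in decreasing order. Schedule $(i,b_i')$ whenever the coordinates scheduled so far do not block $b'_i$ at time $i$.

The latest time is scheduled, because $q_i(\{j\})\ge\pi_i(j)$. The resulting schedule is realized, and $|I|\le|\Gamma|+X_\Gamma$. Hence one member of $\mathcal F$ covers the samples at a $1/K$ fraction of the times in $I$.

Repeating this on the remaining times covers all samples with at most $1+K\ln d$ sets. Finally, Jensen's inequality gives $\mathbb EK\le1+9\ln(8d^2)$. ∎

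### 5.3 Main Upper Bound

For a given prior, we use the following policy.

> **Algorithm 1** Posterior sampling of large missing coordinates
>
> 1: $t\leftarrow0$
> 2: **while** $S_t$ is not terminal **do**
> 3: &emsp;Draw $A_t$, with fresh randomness, from the posterior law of $R(S_t)$
> 4: &emsp;$S_{t+1}\leftarrow S_t\cup A_t$ and $t\leftarrow t+1$
> 5: **return** $S_t$

**Theorem 3.** *Let $G$ be monotone and subadditive, and let $1\le\kappa\le d$ and $d\ge2$. Given the input of Section 2, including the target $v$, there is a randomized forward algorithm that is always exact and has expected cost*

$$O\Big(\kappa\,\min\big\{\sqrt{k^*},\,(d/\kappa)^{1/3}\big\}\log^2d\Big)\,c^* .$$

*Proof.* We analyze Algorithm 1. For $t<\tau$, put $R_t=R(S_t)$ and $O_t=O(S_t)$. For $t\ge\tau$, put $R_t=A_t=\emptyset$ and $O_t=S^*$.

Let $\mathcal H_t$ be the history before $A_t$ is drawn, augmented by $S^*$ if $t\ge\tau$. This augmentation affects no decision. Given $\mathcal H_t$, the set $A_t$ has the law of $R_t$ and is independent of $(S^*,R_t)$.

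Every type consistent with the history has the same family $\mathcal A(S_t)$. Hence $A_t\in\mathcal A(S_t)$ for $t<\tau$, and Lemma 6 yields

$$R_t\subseteq O_{t+\Lambda}\subseteq S^*\qquad\text{for all }t.\tag{6}$$

A coordinate of $R_t$ has been bought by time $t+\Lambda$, unless the policy has already stopped. Each coordinate thus belongs to at most $\Lambda$ of the sets $R_t$, and so $\sum_t|R_t|\le\Lambda k$.

Let $M=\lfloor\sqrt k/\ln d\rfloor$. We bound large and small purchases separately.

*Purchases with more than $M$ elements.* Each costs at most $c^*$. Their expected number is

$$\sum_t\Pr(|A_t|>M)=\sum_t\Pr(|R_t|>M)\le\frac{\Lambda k}{M+1}.$$

*Purchases with at most $M$ elements.* Fix $s\in\{0,\dots,\Lambda-1\}$ and $a\in[M]$. Let $b_i$ and $b_i'$ be the $a$-th smallest elements of $R_{s+i\Lambda}$ and $A_{s+i\Lambda}$, respectively, or $\bot$ if there is no such element. By (6), Lemma 7 applies with the filtration $(\mathcal H_{s+i\Lambda})_i$ and the sets $O_{s+i\Lambda}$. These $M\Lambda$ sequences together contain every element of every small purchase.

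Subadditivity now gives

$$\begin{aligned}\mathbb E\,G(S_\tau)&\le G(S_0)+\Big(\frac{\Lambda k}{M+1}+O(M\Lambda\log^2d)\Big)c^*\\&=G(S_0)+O(\Lambda\sqrt k\log d)\,c^*&&\because\ \text{choice of }M\\&=G(S_0)+O(\kappa\sqrt k\log^2d)\,c^*.&&\because\ \kappa,k\le d\end{aligned}$$

By Section 5.1, the same bound holds for an always exact forward algorithm on every instance, since the additional $nc^*$ is absorbed. Taking $S_0=\emptyset$ and $k=\min\{k^*,d\}$ gives the first term of the minimum.

For the second term, let $k=\lceil(d/\kappa)^{2/3}\rceil$. Build $S_0$ by adding members of $\mathcal F$ as long as one of them contains more than $k$ new coordinates. This stops after at most $d/k$ additions. Then $|S^*\setminus S_0|\le k$ and $G(S_0)\le\kappa(d/\kappa)^{1/3}c^*$, which completes the proof. ∎

## 6 CONCLUSION

For forward algorithms with subadditive costs and a known target, we determined the worst-case overspending in the parameter ranges stated above. The bounds are tight up to constants in terms of $(\kappa,\epsilon,\beta_{k^*})$, and up to logarithms in terms of $(\kappa,k^*,d)$. In particular, a condition number arbitrarily close to one does not prevent a loss that is polynomial in the dimension.

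Three questions remain. First, Theorems 2 and 3 differ by logarithmic factors. Second, the objectives in Theorem 2 are not quadratic, and we do not know whether least squares can force a loss polynomial in $d$ at a fixed condition number. Third, our randomized algorithms come from solving a very large finite game, and it is open whether they can be made efficient given a suitable optimization oracle for $G$.

## References

- K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *JMLR*, 2021.
- K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. *ICML*, 2022.
- S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.
- V. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.
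- E. Elenberg, R. Khanna, A. Dimakis, and S. Negahban. Restricted strong convexity implies weak submodularity. *Annals of Statistics*, 2018.
- J. Huang, T. Zhang, and D. Metaxas. Learning with structured sparsity. *JMLR*, 2011.
- R. Iyer and J. Bilmes. Submodular optimization with submodular cover and submodular knapsack constraints. *NIPS*, 2013.
- P. Jain, N. Rao, and I. Dhillon. Structured sparse regression via greedy hard-thresholding. *NIPS*, 2016.
- J. Li, Y. Liu, and Y. Zhang. Adaptivity gaps for stochastic probing with subadditive functions. 2025.
- H. Lin, V. Mirrokni, and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
- H. Liu and R. F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Information and Inference*, 2020.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
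- S. Sakaue. Greedy and IHT algorithms for non-convex optimization with monotone costs of non-zeros. *AISTATS*, 2019.
- L. Schulman. Coding for interactive communication. *IEEE Transactions on Information Theory*, 1996.
- S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 2010.
- W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.
- T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, 2011.
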